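\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\prt}{\mathsf{par}}
\newcommand{\halo}{\mathsf{halo}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}

\title{Tight Bounds on Testing Self-Bounding Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f:\zo^n\to[0,1]$ is $a$-self-bounding if, at every point $x$, the decreases caused by flipping single bits add up to at most $a f(x)$. Learning such a function to error $\eps$ takes exponentially many queries in $1/\eps$. Since the definition is a local inequality, one might expect that checking it is much cheaper. We show that it is not. For all fixed $a\ge1$ and $p\ge1$, the query complexity of testing whether $f$ is $a$-self-bounding or $\eps$-far from it in $\ell_p$ is $2^{\tilde\Theta(1/\eps^p)}$. The best previous dimension-free upper bound was doubly exponential, and we know of no previous superpolynomial lower bound.

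The lower bound holds for adaptive testers with two-sided error, and remains exponential when the tester only has to determine $a$ up to a small power of $1/\eps$. It also applies to Boolean functions: testing whether the $1$-sensitivity is at most $k=O(\log n)$, at distance $1/\tilde O(n)$, requires $2^{\tilde\Omega(n)}$ queries.
\end{abstract}

\section{Introduction}

Self-bounding functions come from the theory of concentration of measure \cite{BLM00}. On the hypercube they are defined by the inequality
\begin{equation}\label{eq:sb}
\sum_{i=1}^n \big(f(x)-f(x^{\oplus i})\big)_+\ \le\ a f(x)\qquad\text{for all }x\in\zo^n,
\end{equation}
where $x^{\oplus i}$ is $x$ with its $i$-th bit flipped. We write $\C_a$ for the class of functions with range $[0,1]$ that satisfy \eqref{eq:sb}. It contains the XOS functions with this range for $a=1$, the submodular ones for $a=2$, and all $k$-DNF formulas for $a=k$.

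Feldman, Kothari and Vondr\'ak \cite{FKV} proved that every $f\in\C_a$ is $\eps$-close in $\ell_1$ to a polynomial of degree $\tilde O(a/\eps)$ in $2^{\tilde O(a/\eps)}$ variables. They also showed that learning $\C_a$ takes $2^{\Omega(a/\eps)}$ value queries. In $\ell_2$ the lower bound for learning $\C_1$ is $2^{\Omega(1/\eps^2)}$ \cite{FV15}. We ask whether it is easier to verify that a function is self-bounding than to learn it. Formally, a \emph{tester} queries $f$, and must distinguish $f\in\C_a$ from $f$ that is $\eps$-far from $\C_a$ under the uniform distribution.

There are good reasons to expect that testing is easier. The lower bounds for learning hold because $\C_a$ is large: for instance, it contains every function from $\zo^k$ to $[1-\frac1{k+1},1]$. Such examples cause a tester no difficulty. The analysis in \cite{FKV} rests on total influence and noise sensitivity, and both can be estimated by sampling. Finally, \eqref{eq:sb} can be checked at a point with $n+1$ queries, and it involves only first differences. The best-known properties of this kind, monotonicity and the Lipschitz property, are testable with $O(n/\eps)$ queries \cite{CS13}.

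\subsection{Our results}

We show that, for every fixed $a$, testing is essentially as hard as learning.

\paragraph{Lower bounds:} Our main theorem allows a gap $\lambda$ between the parameters in the two cases.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a constant $\gamma$ with the following property. Let $a\ge1$, $\lambda\ge1$ and $\eps\in(0,1/4]$, and suppose that
$$d^*=\frac{1}{\eps^p\,(\lambda\log(1/\eps))^{\gamma}}\ \ge\ 1 .$$
Let $n\ge a/\eps^p$. Then every algorithm that distinguishes $f\in\C_a$ from $f:\zo^n\to[0,1]$ that is $\eps$-far from $\C_{\lambda a}$ in $\ell_p$ makes at least $2^{d^*}$ queries.
\end{theorem}

For $\lambda=1$ the bound is $2^{\tilde\Omega(1/\eps^p)}$, and for $\lambda=\eps^{-\delta}$ with $\delta>0$ small it is $\exp(\eps^{-p+O(\delta)})$. The hard functions are rescaled Boolean functions. A Boolean function is $k$-self-bounding exactly when its \emph{$1$-sensitivity} is at most $k$, that is, when every $1$-input has at most $k$ neighbors that are $0$-inputs. We therefore also get a result in the usual Hamming model.

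\begin{corollary}\label{cor:boolean}
For infinitely many $n$ there are $k=O(\log n)$ and $\eps=1/(n\log^{O(1)}n)$ such that $\eps$-testing whether $f:\zo^n\to\zo$ has $1$-sensitivity at most $k$ requires $2^{n/\log^{O(1)}n}$ queries.
\end{corollary}

Up to the logarithms in the exponent, this is the cost of reading the whole truth table. For the same $k$ and $\eps$, the subclass of $k$-DNF formulas can be learned, and hence tested, with $2^{\log^{O(1)}n}$ queries \cite{Man95,GGR98}.

\paragraph{Algorithmic applications:} The junta theorem of \cite{FKV} leads to a matching tester.

\begin{theorem}\label{thm:upper}
For all $a\ge1$, $p\ge1$ and $\eps\in(0,1/4]$, the class $\C_a$ has an $\eps$-tester in $\ell_p$ that makes $2^{O((a/\eps^p)\log(a/\eps^p))}$ queries, regardless of $n$.
\end{theorem}

The two theorems determine the exponent up to logarithmic factors when $a$ is constant or polylogarithmic in $1/\eps$. We do not determine the dependence on larger $a$, and we make no claim about running time.

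\paragraph{Structural results:} Both sides of the lower bound need an argument, because no local check may tell them apart.

To show that a function is far from self-bounding, we read \eqref{eq:sb} as a statement about walks. If we name $s$ coordinates and flip a random one, then the expected value of any $h\in\C_a$ drops by at most $a/s$. So $h$ loses little along a walk that has many options at every step. Suppose that such a walk starts at a uniform point, where $f$ is almost always $1$, and ends at a well-spread zero of $f$. Then $f$ is far from $\C_a$. The argument ignores the values of $f$ along the way, so the walk may pass through a region that no tester will find.

Our functions are built from $m$ \emph{parties}. Each party has an \emph{address} of $d\approx1/\eps^p$ bits, which selects a sparse random \emph{table} of positions in a shared register. A party can supply zeros near a point only if the current position lies in its table. In the negative instances all parties have the same tables, up to secret shifts of their addresses. A walk that knows the shifts can align the addresses, and then reaches a zero $m$ times faster than any one party allows. A tester needs $2^{\Omega(d)}$ queries to notice this.

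In the positive instances the tables are independent. They still intersect, and each intersection violates \eqref{eq:sb}. We repair a violation by turning the point into a zero, which may create new violations. This process is bootstrap percolation, and we prove that it dies out quickly for every pair of tables. Hamming codes prevent it from spreading from one address to another.

\subsection{Related work}

Seshadhri and Vondr\'ak \cite{SV14} showed that submodularity can be tested in Hamming distance with $(1/\eps)^{O(\sqrt n\log n)}$ queries, by sampling its defining inequalities. Corollary~\ref{cor:boolean} rules out any such bound for self-bounding functions. For later work on testing valuation functions in that model see \cite{BK18,PY26}.

Testing in $\ell_p$ distance was studied systematically in \cite{BRY14}, and for submodular functions in \cite{FV16}. The closest work to ours is that of Blais and Bommireddi \cite{BB17}, who gave dimension-free $\ell_p$ testers for several classes of valuations. For self-bounding functions their query complexity is doubly exponential in a power of $1/\eps$. The learning algorithm of \cite{FKV} yields an $\ell_1$ tester with $2^{\tilde O(a^2/\eps^2)}\log n$ queries. Like \cite{BB17}, our tester follows the implicit learning method of \cite{DLM07}. Its analysis uses the intersecting-family argument of Blais, Weinstein and Yoshida \cite{BWY15}, and the optimal exponent comes from the Fourier entropy bound of Kelman et al.\ \cite{KKLMS20}. Thus Theorem~\ref{thm:upper} assembles known tools, and our main contribution is the lower bound.

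Several ingredients of the lower bound also have precedents. Feldman and Vondr\'ak \cite{FV15} placed zeros on a Hamming code to embed arbitrary data in a self-bounding function. The rescaling from $\C_k$ to $\C_1$ is the lifting of \cite{FKV}. Our treatment of bootstrap percolation uses the critical-cluster argument of Aizenman and Lebowitz \cite{AL88}; see \cite{BB06} for this process on the hypercube. That a property defined by local constraints can be very hard to test was shown, for random constraints, in \cite{BHR05}.

\section{Preliminaries}

Logarithms are in base $2$. Expectations and norms refer to the uniform distribution unless stated otherwise, so $\|f\|_p=(\E|f|^p)^{1/p}$.

\subsection{Self-bounding functions}

\begin{definition}
The \emph{total decrease} of $f$ at $x$ is $\dec_f(x)=\sum_i(f(x)-f(x^{\oplus i}))_+$. The class $\C_a$ consists of all $f:\zo^n\to[0,1]$ with $\dec_f\le af$ everywhere.
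\end{definition}

In particular $\dec_f\le a$ for $f\in\C_a$. The map $f\mapsto\dec_f(x)$ is convex. Hence each of the conditions $f\in\C_a$ and $\dec_f\le b$ is preserved by convex combinations. Each is also preserved by fixing, permuting or negating variables, and by adding irrelevant ones. It follows that both conditions pass from $f$ to $E_Sf$, the average of $f$ over the variables outside $S\subseteq[n]$.

For a string $z$ made of $d$ blocks of $L$ bits, let $\prt_L(z)\in\zo^d$ be the list of the parities of the blocks.

\begin{lemma}\label{lem:parity}
For $g$ on $\zo^d$ we have $\dec_{g\circ\prt_L}(z)=L\cdot\dec_g(\prt_L(z))$. For $h$ on $\zo^{dL}$ with $\dec_h\le b$, the function $\bar h(y)=\E[h(z)\mid\prt_L(z)=y]$ satisfies $\dec_{\bar h}\le b/L$.
\end{lemma}
\begin{proof}
Flipping any bit of block $i$ maps the fiber of $y$ bijectively onto the fiber of $y^{\oplus i}$. This gives the first claim. By convexity it also gives $L\cdot\dec_{\bar h}(y)\le\E[\dec_h(z)\mid\prt_L(z)=y]$.
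\end{proof}

\subsection{Analysis on the Boolean cube}

We use two standard facts about $\zo^D$. A set $U$ of vertices spans at most $\frac12|U|\log|U|$ edges. The number of connected sets of $s$ vertices is at most $2^D(eD)^s$.

The following three theorems are needed only for the upper bound.

\begin{theorem}[\cite{FKV}]\label{thm:junta}
Let $a\ge1$ and $\eta\in(0,1/4]$. For every $f\in\C_a$ there is $f'\in\C_a$ that depends on $2^{O((a/\eta)\log(1/\eta))}$ variables and satisfies $\|f-f'\|_1\le\eta$.
\end{theorem}

The statement in \cite{FKV} provides a polynomial $P$ over a set $S$ of this size with $\|f-P\|_1\le\eta/2$. Then $f'=E_Sf$ is as required, since $\|E_Sf-P\|_1\le\|f-P\|_1$.

For $g:\zo^n\to\zo$ with Fourier coefficients $\hat g(S)$, put $I(g)=\E[\dec_g]=2\sum_S|S|\hat g(S)^2$. Up to normalization, this is the total influence of $g$.

\begin{theorem}[\cite{KKLMS20}]\label{thm:entropy}
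There is a constant $c_0\ge1$ such that for all $g:\zo^n\to\zo$ and integers $T\ge1$,
$$\sum_{1\le|S|\le T}\hat g(S)^2\log\frac1{\hat g(S)^2}\ \le\ c_0\log(T+1)\,I(g).$$
\end{theorem}

\begin{theorem}[\cite{Fri08}]\label{thm:intersect}
Let $\mathcal F$ be a family of subsets of $[n]$ with $|S\cap S'|\ge s\ge1$ for all $S,S'\in\mathcal F$, and let $\rho<1/(s+1)$. A random set that contains each element independently with probability $\rho$ belongs to $\mathcal F$ with probability at most $\rho^s$.
\end{theorem}

\section{Structural results}

\subsection{Moves that nearly preserve the expected value}

\begin{lemma}\label{lem:move}
Let $\dec_h\le b$, let $x$ be a point, and let $i$ be uniform in a set of at least $s$ coordinates, which may depend on $x$. Then $\E_i[h(x^{\oplus i})]\ge h(x)-b/s$.
\end{lemma}
\begin{proof}
The differences $h(x)-h(x^{\oplus i})$ over the set add up to at most $\dec_h(x)$.
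\end{proof}

The parities of long blocks can be reset to any values at little cost.

\begin{lemma}\label{lem:address}
Let $h$ be a function on $\zo^{dL}$ with $\dec_h\le b$, and let $\bar h$ be as in Lemma~\ref{lem:parity}. Then $|\bar h(y)-\bar h(y')|\le b(1+\ln d)/L$ for all $y,y'\in\zo^d$.
\end{lemma}
\begin{proof}
Suppose that $y$ and $y'$ differ in $j\geq 1$ coordinates. Since $\dec_{\bar h}\le b/L$, flipping one of these coordinates of $y$ lowers $\bar h$ by at most $b/(Lj)$. Repeating this gives $\bar h(y')\ge\bar h(y)-\frac bL\sum_{j=1}^d\frac1j$. The claim follows by symmetry.
\end{proof}

The next device is a variant of the Hamming code. It controls the number of ways in which a single flip can satisfy a condition. We call a group of variables a \emph{register}.

\begin{definition}[Keys]
Let $z$ be a register of $N$ bits. Let $V=\mathbb F_2^{\lceil\log N\rceil}$, so that $N\le|V|<2N$, and fix distinct $\alpha_1,\dots,\alpha_N\in V$. A \emph{key of multiplicity $\mu$} for $z$ is a register $c$ indexed by $V\times[\mu]$. The key \emph{fits} if
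$$\sum_{i}z_i\,\alpha_i=\sum_{(\alpha,l)\in V\times[\mu]}c_{\alpha,l}\,\alpha .$$
\end{definition}

\begin{lemma}\label{lem:key}
For every pair $(z,c)$, at most one flip in $z$ and exactly $\mu$ flips in $c$ result in a pair in which the key fits. Moreover, the following hold for each fixed $z$.
\begin{enumerate}
\item A $1/|V|$ fraction of the keys fit.
\item If $c$ is uniform and we make one of its $\mu$ fitting flips at random, we get a uniform fitting key.
\item If $c$ is a uniform fitting key and we flip a uniformly random bit of it, we get a uniform key.
\end{enumerate}
\end{lemma}
\begin{proof}
A flip results in a fitting pair exactly when the label of the flipped bit equals the difference of the two sums. Each element of $V$ labels at most one bit of $z$ and exactly $\mu$ bits of $c$. Item 1 holds because the right-hand sum is a surjective linear function of $c$.

Now consider the pairs $(c,c')$ of adjacent keys in which $c'$ fits. Every key is the first entry of $\mu$ pairs, and every fitting key is the second entry of $\mu|V|$ pairs. So both entries of a uniformly random pair are uniform on their ranges. This proves items 2 and 3.
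\end{proof}

\subsection{Closures of sparse random sets}

Fix an integer $t\ge1$, and put $d=2^t$ and $r=4t$. A set $X\subseteq\zo^D$ is \emph{closed} if no point outside it has $r$ or more neighbors in it. The \emph{closure} $[X]$ is obtained by adding such points, one at a time, until none is left. It is the smallest closed set containing $X$. We call $X$ \emph{tame} if every point of $[X]$ is at Hamming distance less than $t$ from $X$.

\begin{lemma}\label{lem:tame}
Suppose that $2^{80}\le D\le d$. Let $X$ contain the points of $\zo^D$ independently, each with probability at most $D^{-3/2}$. Then $X$ is tame with probability at least $1-2^{-3d}$.
\end{lemma}
\begin{proof}
The probability that some connected set $U$ has $|U|\ge d$ and $|U\cap X|\ge\frac34|U|$ is at most
$$\sum_{s\ge d}2^D(eD)^s\,2^sD^{-9s/8}\ \le\ 2^d\sum_{s\ge d}2^{-6s}\ \le\ 2^{-3d}.$$
Assume that there is no such set.

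We first show that every connected component of $[X]$ has fewer than $d$ points. This is true of $X$ itself. Consider the first addition that creates a component $U$ with $|U|\ge d$. The new point joins at most $D$ smaller components, so $|U|\le Dd\le d^2$, and $U$ spans at most $t|U|$ edges. Every point of $U\setminus X$ has $r$ edges to points of $U$ that were present before it, and all these edges are distinct. Hence $|U\setminus X|\le t|U|/r=|U|/4$, contrary to our assumption.

Now let $U$ be a component of $[X]$, and let $U_i$ be the set of its points at distance at least $i$ from $X$. For $i\ge0$, each point of $U_{i+1}$ was added, and its $r$ earlier neighbors lie in $U_i$. Counting the edges spanned by $U_i$ gives $r|U_{i+1}|\le\frac t2|U_i|$. Therefore $|U_t|\le8^{-t}|U|<1$.
\end{proof}

\subsection{Small covers}

\begin{lemma}\label{lem:cover}
Let $a\ge1$ and $\eta\in(0,1/4]$. There is a set $\mathcal N\subseteq\C_a$ of functions on $\zo^J$ such that every $g\in\C_a$ on $\zo^J$ is within $\ell_1$ distance $\eta$ of $\mathcal N$, and
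$$\log|\mathcal N|\le2^{O((a/\eta)\log(a/\eta))}\log(J+1).$$
\end{lemma}
\begin{proof}
Let $N=\lceil4/\eta\rceil$, $T=\lceil32a/\eta\rceil$ and $\tau=(T+1)^{-2c_0T}$. For $g\in\C_a$ we have $\int_0^1I(\mathbf 1[g>\theta])\,d\theta=\E[\dec_g]\le a$. So there is $\theta_0\in[0,1/N)$ such that the functions $g_j=\mathbf 1[g>\theta_0+j/N]$, $0\le j<N$, satisfy $\frac1N\sum_jI(g_j)\le a$. Their average is within $1/N$ of $g$ at every point.

In the Fourier expansion of $g_j$, keep the constant term and the terms with $|S|\le T$ and $\hat g_j(S)^2\ge\tau$. There are at most $2/\tau$ of them. The discarded terms of degree above $T$ have weight at most $I(g_j)/(2T)$. By Theorem~\ref{thm:entropy}, so do the other discarded terms. Round the remaining coefficients to multiples of $\tau$, which adds at most $2\tau\le1/T$ to the squared error. The resulting polynomial $P_j$ satisfies $\|g_j-P_j\|_2^2\le(I(g_j)+1)/T$. Hence $\mathbf 1[P_j>1/2]$ differs from $g_j$ with probability at most $4(I(g_j)+1)/T$, and
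$$\Big\|g-\frac1N\sum_j\mathbf 1[P_j>1/2]\Big\|_1\le\frac1N+\frac{8a}T\le\frac\eta2 .$$
The approximating function is described by $O\big(\frac N\tau(T\log(J+1)+\log\frac1\tau)\big)$ bits. For each description, put in $\mathcal N$ one member of $\C_a$ within $\eta/2$ of it, if there is one.
\end{proof}

\section{Algorithmic applications}

\subsection{Testing model}

\begin{definition}[$\ell_p$ testing]
A function $f:\zo^n\to[0,1]$ is \emph{$\eps$-far} from a class $\C$ in $\ell_p$ if $\|f-h\|_p>\eps$ for all $h\in\C$. An algorithm \emph{distinguishes} two sets of functions if, given value queries to $f$, it accepts each $f$ in the first set and rejects each $f$ in the second with probability at least $2/3$. It is an \emph{$\eps$-tester} for $\C$ if it distinguishes $\C$ from the functions that are $\eps$-far from $\C$. Queries may be adaptive.
\end{definition}

\subsection{A dimension-free tester}

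\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Functions with range $[0,1]$ satisfy $\|f-h\|_p^p\le\|f-h\|_1$, so it suffices to treat $p=1$. Let $\eta=\eps/2000$, let $J$ be the bound on the number of variables in Theorem~\ref{thm:junta}, and let $M=100J^2$. Take $\mathcal N$ from Lemma~\ref{lem:cover}. Let $\mathcal H$ consist of the functions on $\zo^M$ obtained by applying a member of $\mathcal N$ to $J$ distinct variables. The tester works as follows.
\begin{enumerate}
\item Choose $\phi:[n]\to[M]$ and $\xi\in\zo^n$ uniformly. For $u\in\zo^M$ define $F(u)=f(\xi_1\oplus u_{\phi(1)},\dots,\xi_n\oplus u_{\phi(n)})$.
\item From one random sample, estimate $\|F-g\|_1$ to within $\eta$ for all $g\in\mathcal H$. Reject if all estimates exceed $12\eta$. Otherwise pick a $g$ with estimate at most $12\eta$, and let $A\subseteq[M]$ be its set of $J$ variables.
\item Let $x,x'$ be uniform points that agree on $\phi^{-1}(A)$ and are independent elsewhere. Estimate $\E|f(x)-f(x')|$ to within $\eta$. Accept if and only if the estimate is at most $49\eta$.
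\end{enumerate}
By Hoeffding's inequality, $O(\eta^{-2}(\log|\mathcal N|+J\log M))=2^{O((a/\eps)\log(a/\eps))}$ queries make all the estimates accurate with probability $0.98$. We assume below that they are.

Suppose that $\|f-f'\|_1\le\delta$, where $f'$ depends on a set $S$ of at most $2J$ variables. Define $F'$ from $f'$ as in step 1. Then $\E\|F-F'\|_1\le\delta$. So with probability at least $0.88$ the map $\phi$ is injective on $S$ and $\|F-F'\|_1\le10\delta$. In that event $F'$ is just $f'$ with its variables renamed and some of them negated. If step 2 picks $g$, then $\|F'-E_{\phi(S)}g\|_1\le\|F'-g\|_1\le13\eta+10\delta$. Undoing the renaming and the negations turns $E_{\phi(S)}g$ into a function $g'$ such that
\begin{equation}\label{eq:transfer}
g'\in\C_a,\qquad g'\text{ depends only on }\phi^{-1}(A),\qquad\|f-g'\|_1\le13\eta+11\delta .
\end{equation}

If $f\in\C_a$, take $f'$ from Theorem~\ref{thm:junta} and $\delta=\eta$. In the event above, $F'$ is within $\eta$ of $\mathcal H$ and $F$ is within $11\eta$, so step 2 does not reject. By \eqref{eq:transfer}, the expectation in step 3 is at most $48\eta$, and the tester accepts.

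Now let $f$ be $\eps$-far from $\C_a$. If $f$ is within $\delta=100\eta$ of a function of $2J$ variables, then \eqref{eq:transfer} is impossible. So in the event above step 2 rejects.

Otherwise, let $\mathcal F=\{S:\|f-E_Sf\|_1\le50\eta\}$. The operators $E_S$ are contractions with $E_SE_{S'}=E_{S\cap S'}$. Hence any $S,S'\in\mathcal F$ satisfy $\|f-E_{S\cap S'}f\|_1\le100\eta$, and so $|S\cap S'|>2J$. Apply Theorem~\ref{thm:intersect} with $\rho=J/M=1/(100J)$. The probability that $\phi^{-1}(A)\in\mathcal F$ for some $A$ of size $J$ is at most $\binom MJ\rho^{2J}\le(e\rho)^J\le0.03$. If there is no such $A$, then by Jensen's inequality the expectation in step 3 exceeds $50\eta$, and the tester rejects.
\end{proof}

\section{Lower bounds for testing self-bounding functions}

Fix integers $C\ge1$ and $t\ge1$, and let $d=2^t$ and $r=4t$ as before. Put
\begin{gather*}
m=40C,\qquad\mu=m^2r,\qquad k=2\mu,\qquad b=Ck,\qquad K=20mb,\qquad L=Kt,\\
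D_0=K^{12},\qquad D=(m+1)D_0,\qquad q=D^{-3/4},\qquad\Gamma=32\,dLD^2 .
\end{gather*}
Apart from $d$ and $\Gamma$, all of these are bounded by polynomials in $Ct$, which we have not optimized. We assume throughout that $D\le d$. Note that $K>10^7t$, that $qD_0=D^{1/4}/(m+1)\ge K^2$, and that $1+\ln d\le t$. Our goal is the following statement.

\begin{theorem}\label{thm:core}
There are distributions $\Yes$ and $\No$ on functions $f:\zo^n\to\zo$, where $d\le n\le\Gamma$, with the following properties.
\begin{enumerate}
\item With probability at least $0.99$, a function $f\sim\Yes$ is $k$-self-bounding.
\item With probability at least $0.99$, a function $f\sim\No$ satisfies $\|f-h\|_p\ge\Gamma^{-1/p}/7$ for all $p\ge1$ and all $h:\zo^n\to[0,1]$ with $\dec_h\le b$.
\item For an algorithm that makes at most $2^{d/4}$ queries, the probabilities of accepting under $\Yes$ and under $\No$ differ by at most $0.01$.
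\end{enumerate}
\end{theorem}

\subsection{Positions and tables}

A \emph{position} is a string $v=(v^0,v^1,\dots,v^m)\in\zo^D$, made of $m+1$ blocks of $D_0$ bits. We use the Hamming weights of $v^1,\dots,v^m$ to encode an element of $[K]^m$.

Consider the weight of a uniform block. Each value has probability at most $D_0^{-1/2}=K^{-6}$. By Chebyshev's inequality, the \emph{window} $[D_0/2-K^7,D_0/2+K^7]$ has probability at least $1-1/(4K^2)$. Starting from the left end of the window, alternately take a shortest interval of probability at least $(1-1/m)/K$ and skip $2t$ values. Doing this $K$ times uses probability at most $1-1/m+(2t+1)K^{-5}$, so we stay inside the window. Call the $K$ intervals \emph{bands}.

For $\kappa\in[K]^m$, the \emph{core} $R_\kappa$ is the set of positions in which the weight of $v^\nu$ lies in band $\kappa_\nu$ for each $\nu\in[m]$. The block $v^0$ is unrestricted. We have
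\begin{equation}\label{eq:core}
|R_\kappa|/2^D\ \ge\ (1-1/m)^mK^{-m}\ \ge\ K^{-m}/4 .
\end{equation}
The \emph{zone} of $\kappa$ is the set of positions at distance less than $t$ from $R_\kappa$. Distinct cores are at distance more than $2t$. Hence distinct zones are disjoint, and no edge joins them.

A \emph{table} is a subset $G$ of $\bigcup_\kappa R_\kappa$. A \emph{random table} contains each point of this union independently with probability $q$. Let $\deg_G(v)$ be the number of flips in the block $v^0$ that take $v$ into $G$, and put $\Delta=qD_0\ge K^2$. We call $G$ \emph{regular} if
$$\E_{v\in R_\kappa}\big|\deg_G(v)/\Delta-1\big|\le2/K\qquad\text{for every }\kappa .$$

\begin{lemma}\label{lem:regular}
A random table is regular with probability at least $1-2^{-3d}$.
\end{lemma}
\begin{proof}
For $v\in R_\kappa$ the variable $\deg_G(v)$ is binomial with mean $\Delta$. So the left side of the condition has mean at most $\Delta^{-1/2}\le1/K$. It depends only on $G\cap R_\kappa$, and one point changes it by at most $D_0/(\Delta|R_\kappa|)=1/(q|R_\kappa|)$. By the bounded differences inequality, it exceeds $2/K$ with probability at most $\exp(-2q^2|R_\kappa|/K^2)$. Here $q^2|R_\kappa|/K^2\ge2^{D_0}/D_0^2\ge2^{D_0/2}\ge d^2$. A union bound over the $K^m\le2^D\le2^d$ cores finishes the proof.
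\end{proof}

Although a regular table is sparse, it is cheap to reach, in any core we like.

\begin{lemma}\label{lem:position}
Let $G$ be regular and $\kappa\in[K]^m$. Then $|G\cap R_\kappa|\ge q|R_\kappa|/2$. Moreover, every $h:\zo^D\to[0,1]$ with $\dec_h\le b$ satisfies
$$\E_{v\in G\cap R_\kappa}[h(v)]\ \ge\ \E[h]-6/K .$$
\end{lemma}
\begin{proof}
Fix all blocks but one, and consider the average of $h$ over the values of that block with a given weight. Flipping a random zero or a random one moves between the uniform distributions on consecutive weights. Inside the window there are at least $D_0/4$ options for either move. By Lemma~\ref{lem:move}, the averages at any two weights in the window differ by at most $2K^7\cdot4b/D_0=8b/K^5$. So replacing a uniform block by one that is uniform subject to its weight lying in a given band loses at most $8b/K^5+1/(4K^2)\le K^{-2}$. Doing this for $v^1,\dots,v^m$ gives $\E_{R_\kappa}[h]\ge\E[h]-1/K$.

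Next let $\rho=|G\cap R_\kappa|/(q|R_\kappa|)$. Flips in $v^0$ preserve $R_\kappa$, so $\rho=\E_{R_\kappa}[\deg_G]/\Delta$, and $|\rho-1|\le2/K$. This proves the first claim. With $i$ ranging over the bits of $v^0$,
$$\rho\,\E_{G\cap R_\kappa}[h]=\frac1\Delta\,\E_{v\in R_\kappa}\sum_{i:\,v^{\oplus i}\in G}h(v^{\oplus i})\ \ge\ \frac1\Delta\,\E_{v\in R_\kappa}\big[\deg_G(v)h(v)-b\big]\ \ge\ \E_{R_\kappa}[h]-\frac3K .$$
Since $\rho\le1+2/K$ and $0\le h\le1$, we get $\E_{G\cap R_\kappa}[h]\ge\E_{R_\kappa}[h]-5/K$.
\end{proof}

\subsection{The construction}

An input $x$ consists of a position $v$ and, for each \emph{party} $\nu\in[m]$, the following registers:
\begin{itemize}
\item a register $z^\nu$ of $dL$ bits, which determines the \emph{address} $y^\nu=\prt_L(z^\nu)\in\zo^d$;
\item $K$ keys $c^{\nu,1},\dots,c^{\nu,K}$ for $z^\nu$, each of multiplicity $1$;
\item a key $w^\nu$ for $v$, of multiplicity $\mu$.
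\end{itemize}
The number of variables satisfies $d\le n\le D+m(dL+2KdL+2\mu D)\le\Gamma$.

A function is specified by a table $G^\nu_y$ for each party $\nu$ and address $y$. At the input $x$, the \emph{current table} of party $\nu$ is $G^\nu(x)=G^\nu_{y^\nu}$. We say that party $\nu$ is
\begin{itemize}
\item \emph{enabled} if $v$ lies in the zone of some $\kappa$ and the key $c^{\nu,\kappa_\nu}$ fits;
\item \emph{ready} if it is enabled and $v\in G^\nu(x)$.
\end{itemize}
The purpose of having $K$ keys is that it is cheap to make \emph{some} key fit, while at any given position only one of them matters.

For a table $X$, let $\halo(X)=[X]$ if $X$ is tame, and $\halo(X)=\emptyset$ otherwise. In both cases $\halo(X)$ is closed and lies in the union of the zones. Define
\begin{align*}
B_\nu&=\{x:\ \nu\text{ is ready and }w^\nu\text{ fits}\},\\
B_{\nu\nu'}&=\{x:\ \nu\text{ and }\nu'\text{ are enabled and }v\in\halo(G^\nu(x)\cap G^{\nu'}(x))\}\qquad(\nu<\nu').
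\end{align*}
The function $f$ is $0$ on the union of all these sets and $1$ elsewhere. The two distributions differ only in how the tables are chosen.
\begin{itemize}
\item Under $\Yes$, all the $G^\nu_y$ are independent random tables.
\item Under $\No$, we choose independent random tables $G_u$ for $u\in\zo^d$ and independent uniform \emph{shifts} $s_1,\dots,s_m\in\zo^d$. We set $G^\nu_y=G_{y\oplus s_\nu}$.
\end{itemize}

\subsection{Independent tables give a self-bounding function}

\begin{lemma}\label{lem:yes}
If $G^\nu(x)\cap G^{\nu'}(x)$ is tame for all $\nu<\nu'$, then $\dec_f(x)\le kf(x)$.
\end{lemma}
\begin{proof}
We may assume that $f(x)=1$, and we count the flips that lead to a zero. At most one party is ready at $x$. Indeed, if $\nu<\nu'$ were both ready, then $v$ would lie in the intersection of their tables. By tameness it would lie in the halo, and so $x\in B_{\nu\nu'}$.

Consider the flips that lead into $B_\nu$. A flip in $v$ must result in $w^\nu$ fitting, so by Lemma~\ref{lem:key} there is at most one. Any other flip leaves $v$ unchanged, and can lead into $B_\nu$ only if $v$ is in the zone of some $\kappa$ and the flip is in $z^\nu$, $c^{\nu,\kappa_\nu}$ or $w^\nu$. A flip in $z^\nu$ or $c^{\nu,\kappa_\nu}$ must result in $c^{\nu,\kappa_\nu}$ fitting, so there are at most two. There are at most $\mu$ suitable flips in $w^\nu$, and none unless $\nu$ is ready at $x$. Altogether at most $3m+\mu$ flips lead into $\bigcup_\nu B_\nu$.

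Now consider the flips that lead into $B_{\nu\nu'}$. By the same reasoning, at most four of them are outside $v$. A flip in $v$ changes no current table, so it must take $v$ into the fixed set $H=\halo(G^\nu(x)\cap G^{\nu'}(x))$. If $v\notin H$, there are at most $r-1$ such flips, because $H$ is closed. If $v\in H$, then $v$ and its neighbors in $H$ lie in the same zone, so such a flip does not change which parties are enabled. It could then lead into $B_{\nu\nu'}$ only if $x\in B_{\nu\nu'}$, which is false.

In total, $\dec_f(x)\le\mu+3m+\binom m2(r+3)\le2\mu=k$.
\end{proof}

\subsection{Shifted tables give a function that is far from self-bounding}

\begin{lemma}\label{lem:no}
Let $G^\nu_y=G_{y\oplus s_\nu}$, where all the tables $G_u$ are regular. Then there is a distribution $\mathcal D$ on $f^{-1}(0)$ that gives each point probability at most $\Gamma2^{-n}$, such that every $h:\zo^n\to[0,1]$ with $\dec_h\le b$ satisfies
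$$\E_{\mathcal D}[h]\ \ge\ \E[h]-0.3 .$$
\end{lemma}
\begin{proof}
We start from the uniform distribution and change it in five steps. The \emph{loss} of a step is the resulting decrease in the expectation of $h$.

\emph{Step 1: align the addresses.} Choose $u\in\zo^d$ uniformly. For each $\nu$ in turn, replace $z^\nu$ by a uniform string with address $u\oplus s_\nu$. By Lemma~\ref{lem:address}, applied with the other registers fixed, the total loss is at most $mbt/L=1/20$. Every current table is now $G_u$. The position and all keys are still uniform and independent of everything else.

\emph{Step 2: make one key of each party fit.} For each $\nu$, each of the $K$ keys $c^{\nu,j}$ has one fitting flip. Choose $\kappa_\nu\in[K]$ uniformly and make the fitting flip in $c^{\nu,\kappa_\nu}$. By Lemma~\ref{lem:move}, the total loss is at most $mb/K=1/20$. Condition on $u$, $\kappa$ and the registers $z^\nu$. By Lemma~\ref{lem:key}, each $c^{\nu,\kappa_\nu}$ is then a uniform fitting key, the other keys and $v$ are uniform, and all of these are independent.

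\emph{Step 3: move into the common table.} Replace $v$ by a uniform element of $G_u\cap R_\kappa$. By Lemma~\ref{lem:position}, the loss is at most $6/K\le1/20$. All $m$ parties are now ready, and the keys $w^\nu$ are still uniform and independent of everything else.

\emph{Step 4: enter a zero.} The keys $w^1,\dots,w^m$ have $m\mu$ fitting flips in total. Make a uniformly random one, and let $\nu$ be the party to which it belongs. The loss is at most $b/(m\mu)=2C/m=1/20$. The party $\nu$ is uniform and independent of the earlier choices, and $w^\nu$ becomes a uniform fitting key.

\emph{Step 5: undo the alignment.} Do the following for each $\nu'\ne\nu$. First flip a uniformly random bit of $c^{\nu',\kappa_{\nu'}}$. This loses at most $b/(dL)$, and by Lemma~\ref{lem:key} it makes the key uniform and independent of everything else. Conditioned on $u,\kappa,\nu$ and all other registers, $z^{\nu'}$ is now uniform among the strings with address $u\oplus s_{\nu'}$. Replace it by a uniform string, which loses at most $bt/L$ by Lemma~\ref{lem:address}. The total loss is at most $2/20$.

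Let $\mathcal D$ be the final distribution. It does not depend on $h$, and the losses add up to at most $0.3$. Conditioned on $\kappa$ and $\nu$, it has the following description. The register $z^\nu$ is uniform, because $u$ is. Given $z^\nu$, the position $v$ is uniform in $G^\nu_{y^\nu}\cap R_\kappa$. The keys $c^{\nu,\kappa_\nu}$ and $w^\nu$ are uniform fitting keys, and all other registers are uniform and independent. In particular $x\in B_\nu$, so $f(x)=0$.

By Lemma~\ref{lem:key}, Lemma~\ref{lem:position} and \eqref{eq:core}, this conditional distribution has density at most $2dL\cdot2D\cdot8K^m/q$ with respect to the uniform one. The $K^m$ values of $\kappa$ are equally likely and give disjoint supports. So the density of $\mathcal D$ is at most $32dLD/q\le\Gamma$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
For item 1, note that the intersection of two independent random tables contains points independently, each with probability at most $q^2=D^{-3/2}$. By Lemma~\ref{lem:tame}, all the sets $G^\nu_y\cap G^{\nu'}_{y'}$ with $\nu<\nu'$ are tame, except with probability $m^22^{2d}2^{-3d}\le0.01$. Now apply Lemma~\ref{lem:yes}.

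For item 2, Lemma~\ref{lem:regular} shows that all the $G_u$ are regular, except with probability $2^{-2d}\le0.01$. Assume that they are. At every zero of $f$ some party is enabled, so $\E[f]\ge1-m/(dL)\ge0.95$. If $\|f-h\|_1\ge1/7$, we are done. Otherwise Lemma~\ref{lem:no} gives $\E_{\mathcal D}[h]\ge0.95-1/7-0.3>1/2$. Since $f$ vanishes on the support of $\mathcal D$,
$$\Gamma\,\|f-h\|_p^p\ \ge\ \E_{\mathcal D}[h^p]\ \ge\ 2^{-p}.$$

For item 3, it suffices to consider a deterministic algorithm with $Q\le2^{d/4}$ queries. We answer a query $x$ by revealing all the current tables $G^1(x),\dots,G^m(x)$, which determine $f(x)$. For a transcript of this interaction, let $Y_\nu$ be the set of addresses of party $\nu$ that occur in it. Say that the transcript \emph{collides} with $s=(s_1,\dots,s_m)$ if the sets $Y_\nu\oplus s_\nu$ are not pairwise disjoint.

If a transcript does not collide with $s$, then its distinct pairs $(\nu,y)$ refer to distinct tables $G_u$. So its probability under $\No$, conditioned on $s$, equals its probability under $\Yes$. The total variation distance between the two distributions of transcripts is therefore at most the probability that a $\Yes$ transcript collides with an independent uniform $s$. This is at most $m^2Q^22^{-d}\le d\,2^{-d/2}\le0.01$.
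\end{proof}

An algorithm that distinguishes the functions in item 1 from those in item 2 accepts with probability at least $0.66$ under $\Yes$ and at most $0.35$ under $\No$. It must therefore make more than $2^{d/4}$ queries.

\begin{proof}[Proof of Corollary~\ref{cor:boolean}]
Take $C=1$. Then $D=t^{O(1)}\le d$ for all large $t$. We have $k=O(t)=O(\log n)$ and $d\le n\le\Gamma=d\,t^{O(1)}$. For Boolean functions the $\ell_1$ distance is the relative Hamming distance, so the claim holds with $\eps=1/(8\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C=\lceil2\lambda\rceil$ and $\Lambda=\lambda\log(1/\eps)\ge2$. For $1\le t\le p\log(1/\eps)$ we have $Ct\le3p\Lambda$. So there is a constant $\gamma=\gamma(p)$ such that, for all these $t$,
$$32LD^2(7k)^p<\Lambda^{\gamma/2}.$$
Let $d=2^t$ be the largest power of two that is at most $\eps^{-p}\Lambda^{-\gamma/2}=d^*\Lambda^{\gamma/2}$. Since $d^*\ge1$ and $\Lambda^{\gamma/2}>32$, this $t$ lies in the range above. Hence $d\ge16d^*D$, so Theorem~\ref{thm:core} applies and $d/4\ge d^*$. Also $\Gamma(7k)^p<\eps^{-p}$.

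Let $M=\lfloor a\rfloor$. Given a Boolean function $f$ from the construction, define
$$F=1-\frac{1-f\circ\prt_M}{k}.$$
This function has range $[0,1]$ and at most $a\Gamma\le a/\eps^p$ variables. One query to $F$ can be answered with one query to $f$.

If $f$ is $k$-self-bounding, then Lemma~\ref{lem:parity} gives $\dec_F\le M\cdot(f\circ\prt_M)\le aF$. So $F\in\C_a$.

Suppose instead that $f$ is as in item 2 of Theorem~\ref{thm:core}, and let $g\in\C_{\lambda a}$. Then $\dec_g\le\lambda a\le CM$. Put $h=(1-k(1-g))_+$, which is a nondecreasing $k$-Lipschitz function of $g$. It has range $[0,1]$, and satisfies $\dec_h\le bM$ and $|f\circ\prt_M-h|\le k|F-g|$. By Lemma~\ref{lem:parity}, its average $\bar h$ over the fibers of $\prt_M$ has $\dec_{\bar h}\le b$. By Jensen's inequality,
$$\|F-g\|_p\ \ge\ \frac{\|f-\bar h\|_p}{k}\ \ge\ \frac{\Gamma^{-1/p}}{7k}\ >\ \eps .$$
So $F$ is $\eps$-far from $\C_{\lambda a}$.

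Finally, adding irrelevant variables to $F$ preserves membership in $\C_a$. It also preserves the distance from $\C_{\lambda a}$, because these variables can be averaged out of any $g$. Hence, for every $n\ge a/\eps^p$, an algorithm as in the theorem makes at least $2^{d/4}\ge2^{d^*}$ queries.
\end{proof}

\end{document}
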